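\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cG}{\mathcal G}
\newcommand{\bd}{\mathbf d}
\newcommand{\bh}{\mathbf h}

\title[Network archaeology with worst-case shortcuts]{Network archaeology with worst-case shortcuts on a random recursive tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An adversary inspects a random recursive tree on $n$ vertices and adds shortcut edges, at most $\Delta$ at each vertex. How many vertices of the resulting unlabeled graph must be listed to catch the root with a prescribed probability? For independent sparse Erd\H{o}s--R\'enyi shortcuts, a bounded list is known to suffice. We show that for worst-case shortcuts this fails for every fixed $\Delta\ge2$: the optimal size lies between $(\log\log n)^{\Delta/150-o(1)}$ and $O((\log\log n)^{\Delta/\log 2})$. For every fixed $\Delta\ge40$ it is
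\[
(\log\log n)^{\Delta/\log2+o(1)}.
\]
The upper bound is attained by iterated degree filtering, which also gives lists of size $n^{o(1)}$ whenever $\Delta=o(\log n)$. The lower bound comes from a single graph that contains many spanning trees with different roots, each asymptotically a random recursive tree.
\end{abstract}

\maketitle

\section{Introduction}

The shape of a growing network carries information about its past, and network archaeology tries to extract it \cite{NK}. The simplest target is the first vertex. Bubeck, Devroye and Lugosi \cite{BDL} showed that the root of an unlabeled random recursive tree can be placed, with probability $1-\eps$, in a set whose size depends only on $\eps$.

Observed networks also have edges that play no part in their genealogy. Crane and Xu \cite{CX} modeled these by an independent Erd\H{o}s--R\'enyi graph. Two recent papers show that bounded confidence sets survive such shortcuts. Bhamidi and Sakanaveeti \cite{BS} treat constant mean degree by subcritical percolation. Devroye, Lugosi and Maitra \cite{DLM} treat mean degree $o(\log n)$, and also a uniform perfect matching, by keeping only vertices of high degree. In both proofs it is essential that the shortcuts are placed at random, independently of the tree.

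There is little reason to expect this independence in practice, since shortcuts may close triangles or join vertices of similar age. It is therefore natural to ask which property keeps the root visible: that the shortcuts are sparse, or that they are random. The approach of \cite{BS} suggests that sparsity might be enough, because percolation with a small parameter breaks up every graph of bounded degree while leaving polynomially large clusters of the tree.

We show that sparsity is not enough, and that it fails by a very small margin. We allow the shortcuts to form any graph of maximum degree $\Delta$, chosen with full knowledge of the tree. For fixed $\Delta\ge2$, the optimal confidence set then grows like a power of $\log\log n$. For fixed $\Delta\ge40$ we identify the power.

\subsection{Informal description of our contributions}
In continuous time the root has age about $\log n$, and about $e^s$ vertices have age within $s$ of it. The degree of a vertex estimates its age with error about $\sqrt{\log n}$. Given age estimates for its children, one can form a new estimate whose error is roughly the square root of the old one. The error becomes bounded after about $\log_2\log\log n$ rounds. In each round the adversary can add $\Delta$ false children and so inflate the estimate by $\Delta$. The total uncertainty is
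\[
s\approx\Delta\log_2\log\log n,
\]
which leaves $(\log\log n)^{\Delta/\log2}$ candidates. Our first result makes this into an algorithm, valid for all $\Delta\le\log n$.

Our main result is that the loss in each round is real. The proof has two parts. First, by removing at most $\Delta$ branches at each vertex, a recursive tree can be turned into what looks like a recursive tree that is younger by almost $s$. Second, many trees of the younger age can be wired into one graph so that any one of them can act as the top of the whole network, while the others pass for ordinary subtrees. The wiring works for every $\Delta\ge2$. For $\Delta\ge40$ it accommodates $e^{(1-o(1))s}$ trees, which matches the algorithm.

\paragraph{\bf Organization of the paper.}
The model and the algorithm are in Section~\ref{sec:model}, and the theorems are in Section~\ref{sec:results}. Section~\ref{sec:discussion} covers earlier work and open cases. Section~\ref{sec:proofs} contains the proofs.

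\section{Model and notation}\label{sec:model}

The random recursive tree $T_n$ has vertex set $[n]$ and root $1$. Each $j\ge2$ chooses its parent uniformly from $[j-1]$, independently. A \emph{$\Delta$-adversary} is a random graph $H_n$ on $[n]$ with maximum degree at most $\Delta$, whose joint law with $T_n$ is arbitrary. We observe $G_n=T_n\cup H_n$ without labels.

A \emph{rule with budget $K$} is an isomorphism-invariant, possibly randomized, map $\mathcal A$ that selects at most $K$ vertices of a graph. Let $K^*(n,\Delta,\eps)$ be the least budget of a rule satisfying
\[
\PP\{1\in\mathcal A(G_n)\}\ge1-\eps\qquad\text{for every $\Delta$-adversary.}
\]

Logarithms are natural unless a base is shown. The \emph{shape} of a rooted tree is its rooted isomorphism class. We write $\Gamma_d$ for a sum of $d$ independent mean-one exponentials. Two laws are \emph{within $\delta$} if their total variation distance is at most $\delta$.

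\subsection{Iterated degree filtering}
Fix positive integers $h_1,\dots,h_r$. Let $E_0$ contain both orientations of every edge of $G_n$. For $1\le k<r$, let $E_k$ consist of those $(x,y)\in E_0$ for which
\[
\#\{z\ne x:(y,z)\in E_{k-1}\}\ge h_k .
\]
The output is
\begin{equation}\label{eq:alg}
\mathcal A_{\bh}(G_n)=\big\{y:\#\{z:(y,z)\in E_{r-1}\}\ge h_r\big\}.
\end{equation}
If this set exceeds the budget, the rule returns nothing. Each round takes time linear in the number of edges. The thresholds are chosen in Section~\ref{sec:upper}. They depend only on $n,\Delta,\eps$, and $r=O(\log\log\log n)$.

\section{Results}\label{sec:results}

We begin with the guarantee for the algorithm.

\begin{thm}[Root finding under arbitrary shortcuts]\label{thm:upper}
For every $\eps\in(0,1)$ there is $C_\eps<\infty$ such that, for all $n\ge8$ and all integers $0\le\Delta\le\log n$,
\[
K^*(n,\Delta,\eps)\le C_\eps\,e^{7\Delta}\left(\frac{\log\log n}{\log(\Delta+2)}\right)^{\Delta/\log2}.
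\]
Unless the right side is at least $n$, the bound is achieved by \eqref{eq:alg}. In particular $K^*=O((\log\log n)^{\Delta/\log2})$ for fixed $\Delta$, and $K^*=n^{o(1)}$ for $\Delta=o(\log n)$.
\end{thm}

The next theorem is the obstruction. Put
\[
\gamma_\Delta=\begin{cases}\Delta/150,&2\le\Delta<40,\\ \Delta/\log2,&\Delta\ge40.\end{cases}
\]

\begin{thm}[One graph with many histories]\label{thm:many}
Fix $\Delta\ge2$ and $\gamma<\gamma_\Delta$. For all large $n$ there are an integer $K\ge(\log\log n)^\gamma$ and a random graph $G$ on $n$ vertices, with distinct marked vertices $o_1,\dots,o_K$, such that the following holds. For each $i$ there is a $\Delta$-adversary for which the isomorphism classes of the rooted graphs $(G_n,1)$ and $(G,o_i)$ are within $o(1)$, uniformly in $i$.
\end{thm}

\begin{thm}[Optimal confidence sets]\label{thm:main}
Fix $\eps\in(0,1)$ and let $n\to\infty$.
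\begin{enumerate}
\item[(a)] For every fixed $\Delta\ge2$, we have $K^*(n,\Delta,\eps)\ge(\log\log n)^{\Delta/150-o(1)}$. Thus no confidence set of bounded size exists.
\item[(b)] For every fixed $\Delta\ge40$, we have $K^*(n,\Delta,\eps)=(\log\log n)^{\Delta/\log2+o(1)}$.
\end{enumerate}
\end{thm}

\begin{rem}
The lower bounds hold for every $\eps<1$, so they apply even if a success probability of one percent is acceptable. They place no restriction on running time.
\end{rem}

\section{Discussion and related work}\label{sec:discussion}

\paragraph{\bf Root finding in trees.}
For $\Delta=0$ the optimal budget is $\exp(\Theta(\sqrt{\log(1/\eps)}))$ \cite{BDL,AFKLT}. Jordan centrality gives bounded sets for a large class of attachment rules \cite{BB}, and leaf stripping does so for uniform attachment \cite{ABBBL}. An iterated Jordan centrality is used in \cite{BBJ} to estimate arrival times. These statistics use subtree sizes or heights, which a few well-placed shortcuts can change completely.

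\paragraph{\bf Graphs with cycles.}
The closest works are \cite{BS,DLM}. Other random models with cycles are treated in \cite{BCL}. The first round of \eqref{eq:alg} is the high-degree filter of \cite{DLM}. Used alone it leaves polynomially many candidates, and we replace the centrality step that follows it there by further rounds of filtering. As in \cite{BS}, we cut the Yule genealogy into clusters by marking births, although our marks depend on birth order. Theorem~\ref{thm:upper} does not recover the bounded sets of \cite{BS,DLM} for independent noise. Theorem~\ref{thm:main} shows that no argument using only a degree bound $\Delta\ge2$ could do so. We know of no earlier bounds for root finding under worst-case shortcuts.

\paragraph{\bf Adversarial models and couplings.}
Testing an inference method against adversarial edge changes is the idea behind semirandom models \cite{FK}, and such changes can move statistical thresholds \cite{MPW}. Our use of a quantile coupling for a sum of exponentials, keeping their proportions fixed, follows the pattern of \cite{KMT}. No result from these papers is needed below.

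\paragraph{\bf Limitations and possible extensions.}
For $\Delta=1$ we prove only the upper bound, and we do not know whether an adversarial matching rules out bounded sets. For $2\le\Delta<40$ the exponent is determined only up to a constant factor. The numbers $40$ and $150$ have not been optimized. Our adversary sees the final tree, and it would be interesting to treat one that must act while the tree grows. Other attachment rules are also left open.

\section{Proofs}\label{sec:proofs}

Section~\ref{sec:yule} collects facts about Yule trees, and Section~\ref{sec:upper} proves Theorem~\ref{thm:upper}. The rest concerns the lower bound. Section~\ref{sec:prune} shows how to make a tree look younger. Sections~\ref{sec:copies} and \ref{sec:graph} build the graph with many histories, and Section~\ref{sec:finish} concludes.

\subsection{Yule tree input}\label{sec:yule}
In a Yule tree every individual has children at the points of an independent rate-one Poisson process. We use the following standard facts; see \cite{AN}. At the time $\tau_n$ when the population reaches $n$, the genealogy is $T_n$, and $\tau_n-\log n$ is tight. At age $x$ the population is geometric with mean $e^x$. Given that it equals $k$, the shape is that of $T_k$.

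For a fixed horizon $t$, let $\nu_u$ be the law of the shape at time $t$ of a Yule tree born at time $u\le t$. Comparing geometric probabilities gives
\begin{equation}\label{eq:compare}
\nu_u\le e\,\nu_v\qquad\text{for }u-1\le v\le u .
\end{equation}

Give a child born at parental age $x$ the weight $e^{-\beta x}$. The $i$th child has expected weight $(1+\beta)^{-i}$. So the children after the first $j$ have expected total weight
\begin{equation}\label{eq:kappa}
\kappa_j(\beta)=\beta^{-1}(1+\beta)^{-j},
\end{equation}
and these expectations multiply along generations. Note that $\kappa_\Delta(\beta)<0.985$ for $\Delta\ge2$ and $\beta\ge0.47$.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}
For a rooted tree and positive integers $\bd=(d_1,\dots,d_r)$, let $S_0(\bd)$ be the set of all vertices. Let $S_k(\bd)$ be the set of vertices with at least $d_k$ children in $S_{k-1}(\bd)$.

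\begin{lem}[Deterministic comparison]\label{lem:sandwich}
Let $h_k=d_k+\Delta$ for $k<r$ and $h_r=d_r+\Delta+1$. For every $H_n$ of maximum degree at most $\Delta$,
\[
S_r(\bh)\subseteq\mathcal A_{\bh}(G_n)\subseteq S_r(\bd),
\]
where the outer sets are computed in $T_n$.
\end{lem}

\begin{proof}
Let $y$ have parent $x$. All but at most $\Delta$ of the other neighbors of $y$ are its children. By induction on $k<r$, we get that $y\in S_k(\bh)$ implies $(x,y)\in E_k$, which implies $y\in S_k(\bd)$. In the last round the parent is also counted, so at most $\Delta+1$ of the counted neighbors are not children.
\end{proof}

In a Yule tree, membership in $S_k(\bd)$ depends only on descendants and is never lost. Let $X_k=X_k(\bd)$ be the age at which an individual enters $S_k(\bd)$, with $X_0=0$, and put $\mu_k=\EE X_k$.

\begin{lem}[Entrance ages]\label{lem:ages}
\leavevmode
\begin{enumerate}
\item[(a)] $X_r$ is stochastically dominated by $d_1+\dots+d_{r-1}+\Gamma_{d_r}$.
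\item[(b)] There is an absolute integer $q_*\ge2$ with the following property. Let $q_0\ge q_*$ be an integer and $q_{j+1}=\lfloor q_j^2/(\log q_j)^4\rfloor$. Suppose $r\ge2$, $1\le d_1\le q_{r-1}$, and $d_k=q_{r-k}$ for $2\le k\le r$. Then at time $x$,
\[
\EE|S_r(\bd)|\le4\exp(x-d_1-\dots-d_{r-1}).
\]
\end{enumerate}
\end{lem}

\begin{proof}
The parental ages at which children enter $S_{k-1}$ form a Poisson process with mean function $M_{k-1}(u)=\EE(u-X_{k-1})_+$. Hence $M_{k-1}(X_k)$ has the law of $\Gamma_{d_k}$. Since $M_{k-1}(u)\ge u-\mu_{k-1}$, we have $X_k\le\mu_{k-1}+M_{k-1}(X_k)$. This gives $\mu_k\le\mu_{k-1}+d_k$ and proves (a).

For (b), put $\omega_k=\sqrt{q_{r-k}}$. We prove by induction that
\begin{equation}\label{eq:ind}
\EE\exp(|X_k-\mu_k|/\omega_k)\le6 .
\end{equation}
For $\omega\ge\max(2,\sqrt d)$, the gamma moment generating function gives $\EE e^{|\Gamma_d-d|/\omega}\le2e$. This covers $k=1$.

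For $k\ge2$ write $d=d_k$, $\omega=\omega_{k-1}$, $Y=X_k-\mu_{k-1}$ and $\Gamma=M_{k-1}(X_k)$. Then $\omega\le d/(\log d)^2$, and $d\ge q_*$ is large. The inequality $x_+\le\omega e^{x/\omega}$ and the induction hypothesis give $M_{k-1}(\mu_{k-1}+y)\le y_++6\omega e^{-|y|/\omega}$ for all real $y$. Thus
\begin{equation}\label{eq:YG}
Y\le\Gamma\le Y_++6\omega e^{-|Y|/\omega}.
\end{equation}
Let $p=\lfloor d/2\rfloor\ge2\omega$. If $Y<0$, then $e^{-2Y}\le(6\omega/\Gamma)^p$. Also $\EE\Gamma^{-p}=1/((d-1)\cdots(d-p))\le(2/d)^p$. Therefore
\begin{equation}\label{eq:neg}
\EE e^{2Y_-}\le2 .
\end{equation}
On $\{\Gamma\ge d/2\}$, \eqref{eq:YG} forces $Y\ge d/4$ and then $0\le\Gamma-Y\le d^{-2}$. The complementary event has probability at most $e^{-d/8}$. On it, both $|Y-d|$ and $\Gamma-Y$ are at most $d+Y_-$. By \eqref{eq:neg} and Cauchy--Schwarz,
\[
0\le d-\EE Y\le1/d,\qquad
\EE e^{|Y-d|/\sqrt d}\le2e^{1+1/d^2}+\sqrt2\,e^{\sqrt d-d/16}.
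\]
For large $q_*$ this proves \eqref{eq:ind}, since $\omega_k=\sqrt d$.

As $\sum_j1/q_j\le1$, we also obtain $\mu_{r-1}\ge d_1+\dots+d_{r-1}-1$. Births occur at mean rate $e^u$ at time $u$, so
\[
\EE|S_r(\bd)|=\PP(X_r\le x)+\int_0^xe^u\,\PP(X_r\le x-u)\,du\le\EE e^{x-X_r}\le\sqrt2\,e^{x-\mu_{r-1}} .
\]
The last step is \eqref{eq:neg} with $k=r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose $a$ so that $\PP(|\tau_n-\log n|>a)\le\eps/3$ for all $n$, and put $b=2\log(3/\eps)$. Take $q_0=q_*+\Delta$, and take $\bd,\bh$ as in Lemmas~\ref{lem:ages}(b) and \ref{lem:sandwich}. Then $h_r=q_*+2\Delta+1$ for any $r$. Put
\[
t_*=\lfloor\log n-a-b\rfloor-2h_r,\qquad Q=\frac{\log\log n}{\log(\Delta+2)}\ge\frac12 .
\]
If $t_*\le\Delta$, then $n\le C_\eps e^{5\Delta}$, and listing all vertices proves the bound. Suppose $t_*>\Delta$. As $(r,d_1)$ increases lexicographically, $\sum_{k<r}h_k$ starts at $\Delta+1$ and grows in steps of at most $\Delta+1$. So we can arrange
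\[
t_*-\Delta\le\sum_{k<r}h_k\le t_* .
\]
We have $\log q_{j+1}\ge2\log q_j-5\log\log q_j$. For large $q_*$ this yields $\log q_j\ge2^{j-1}\log q_0$. If $r\ge3$ then $q_{r-2}\le\log n$. In all cases, therefore, $r\le3+\log_2Q$.

Since $\PP(\Gamma_h>2h+b)\le e^{-b/2}$, Lemma~\ref{lem:ages}(a) shows that the root is in $S_r(\bh)$ at time $\log n-a$ with probability at least $1-\eps/3$. By Lemma~\ref{lem:ages}(b), at time $\log n+a$,
\[
\EE|S_r(\bd)|\le4\exp(\log n+a-t_*+r\Delta)\le C_\eps e^{(r+4)\Delta}\le C_\eps e^{7\Delta}Q^{\Delta/\log2}.
\]
Markov's inequality, monotonicity in time and Lemma~\ref{lem:sandwich} complete the proof of the bound. Finally, $\Delta\log Q=o(\log n)$ when $\Delta=o(\log n)$.
\end{proof}

\subsection{Making a Yule tree look younger}\label{sec:prune}
From now on fix $\Delta\ge2$ and $0<\eta\le10^{-3}$. Constants may depend on both. The integer $s$ tends to infinity, and the horizon $t$ is defined by
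\begin{equation}\label{eq:t}
\log\log t=(1+6\eta)\,\frac{s\log2}{\Delta}.
\end{equation}

\begin{prop}[Pruning]\label{prop:prune}
Let $s$ be large, $s\le u\le2s$, and $u\le u'\le u+(1+\eta)s$. There is a random finite rooted tree $Z'$ with a finite family of \emph{slots} $(p_a,u_a)$, where $p_a$ is a non-root vertex of $Z'$ and $u_a\in[u,t]$, such that each vertex has at most $\Delta$ slots and the following hold. Form $Z$ by joining to each $p_a$ the root of a conditionally independent tree of law $\nu_{u_a}$, called a \emph{branch}. Then:
\begin{enumerate}
\item[(a)] the shapes of $Z$ and $Z'$ are within $e^{-10s}$ of $\nu_u$ and $\nu_{u'}$, respectively;
\item[(b)] $\EE\sum_ae^{-\alpha u_a}\le Ce^{-(\alpha-\eta)u}$ for all $\alpha\in[0.48,1]$.
\end{enumerate}
\end{prop}

We need two one-dimensional couplings. The first says that discarding $\Delta$ children saves an almost deterministic amount of time. Put $z_0=\eta/70$.

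\begin{lem}\label{lem:jump}
There are $c>0$ and a nondecreasing function $g:[z_0,\infty)\to(0,\Delta]$ with $g(\infty)\ge(1-\eta)^2\Delta$ such that the following holds for all large $L$, uniformly in $\sigma\ge z_0$. Let $\xi$ be $\Gamma_\Delta$ conditioned to be less than $\sigma$, and let $X$ be an independent copy of $\Gamma_L$. Let $X'$ be the increasing function of $\xi+X$ that has the law of $\Gamma_L$. Then $J=\xi+X-X'$ satisfies
\[
0\le J\le\sigma,\qquad\PP(J<g(\sigma))\le e^{-cL}.
\]
\end{lem}

\begin{proof}
The first claim holds because $X\le\xi+X\le X+\sigma$. Choose $M$ with $\EE(\Gamma_\Delta\wedge M)\ge(1-\eta)\Delta$, and put $g=g(\sigma)=(1-\eta)\EE(\xi\wedge M)$. Let $\Phi$ and $\varphi$ be the distribution function and density of $\Gamma_L$.

Fix a small $\zeta>0$, and suppose $|x-L|\le\zeta L$ and $|y-x|\le M$. For large $L$ we have $|(\log\varphi)'(y)|=|(L-1)/y-1|\le2\zeta$, so $|\varphi(y)/\varphi(x)-1|\le4\zeta M$. Hence
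\[
\PP(\xi+X\le x+g)-\Phi(x)\le\EE\big[\Phi(x+g-(\xi\wedge M))-\Phi(x)\big]\le\varphi(x)\big(4\zeta M^2-\eta g(z_0)\big).
\]
This is negative for small $\zeta$. So $J\ge g$ whenever $|X'-L|\le\zeta L$, and the latter fails with exponentially small probability.
\end{proof}

\begin{lem}\label{lem:thin}
Let $0<\theta<1$ and $0<\lambda\le1/\theta$. In the quantile coupling of $P\sim\Poi(\lambda)$ and $P'\sim\Poi((1-\theta)\lambda)$, we have $P'\le P$, and $P'\ge P-1$ whenever $P\le1/(3\theta)$.
\end{lem}

\begin{proof}
Only the last claim needs proof. For $1\le k\le1/(3\theta)$,
\[
\PP(P\ge k)-\PP(P'\ge k)=\int_{(1-\theta)\lambda}^\lambda\frac{e^{-y}y^{k-1}}{(k-1)!}\,dy\le e\theta k\,\PP(P=k)\le\PP(P=k).
\]
Thus $\PP(P\ge k+1)\le\PP(P'\ge k)$, and in the quantile coupling $P\ge k+1$ implies $P'\ge k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:prune}]
\emph{Scales.} Put $z_{i+1}=z_i+g(z_i)$, and let $k$ be the least index with $z_k\ge(1+\eta)s$. \emph{Band} $0$ is $(0,z_0]$, and band $i$ is $(z_{i-1},z_i]$ for $1\le i\le k$. Each band has length at most $\Delta$. Define
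\[
N_i=\exp\big(s^2(2+2\eta)^{k+1-i}\big),\qquad\ell_i=N_{i+1}^{1+\eta},\qquad L_i=\lceil(2/c)\log N_i\rceil ,
\]
with $c$ from Lemma~\ref{lem:jump}. Since $k\le(1+o(1))(1+\eta)s/((1-\eta)^2\Delta)$, definition \eqref{eq:t} gives $t\ge N_0^2$ for large $s$.

\emph{Construction.} We grow a tree, at first with no horizon, in which each vertex has an \emph{early} birth time $b$ and a \emph{late} birth time $b+\sigma$. We call $\sigma\ge0$ its \emph{lag}. The root has times $u$ and $u'$. The early birth times of the children of a vertex form a rate-one Poisson process on $(b,\infty)$, and ages refer to early time. Each child is either \emph{kept} and given a lag, or \emph{cut}. A cut child gives a slot, consisting of its parent and its early birth time.

A vertex \emph{relaxes} by letting its current lag decrease, at speed $1/\ell_i$ while in band $i$, until it reaches zero. From the start of relaxation onward, every child is kept and inherits the current lag. The rules are as follows.

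\smallskip
\noindent(R1) The root relaxes from birth. A vertex born with lag zero keeps all its children, with lag zero.

\smallskip
\noindent(R2) Consider a non-root vertex born with lag $\sigma$ in band $i\ge1$. Let $\xi$ be its age at the birth of its $\Delta$th child. If $\xi\ge\sigma$, cut the children born before age $\sigma$ and keep the others with lag zero.

If $\xi<\sigma$, cut the first $\Delta$ children. The next $L_i$ children are born at ages $\xi+y_jX$, where $0<y_1<\dots<y_{L_i}=1$. Here $X$ has the law of $\Gamma_{L_i}$, and $\xi$, $X$, $(y_j)$ are independent. With $X'$ and $J$ from Lemma~\ref{lem:jump}, keep these children and give them late times $b+\sigma+y_jX'$. Their lags are
\begin{equation}\label{eq:lags}
\sigma-(1-y_j)\xi-y_jJ\in[0,\sigma-\min(\xi,J)].
\end{equation}
After the last of them the vertex relaxes, starting from lag $\sigma-J$.

The vertex \emph{fails} if $J<g(\sigma)$. In that case we keep the times just assigned, but complete its early and late families separately as Yule families, and apply no rules to them. If it does not fail, then $\sigma-J\le z_{i-1}$.

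\smallskip
\noindent(R3) A non-root vertex born in band $0$, and not already in a block, starts a \emph{block}. If its times are $b$ and $b+\sigma$, put $b_*=(1+\eta)b$ and $\theta=\sigma/(\eta b)$. The block consists of this vertex and its kept descendants with early times before $b_*$. Their late times are given by the increasing affine map from $[b,b_*]$ onto $[b+\sigma,b_*]$.

A member with early time $v$ has $P\sim\Poi(b_*-v)$ children before $b_*$. Couple $P$ with $P'$ as in Lemma~\ref{lem:thin}, keep a uniformly chosen set of $P'$ of these children, and cut the rest. Children born after $b_*$ are kept with lag zero. The block \emph{fails} if some member cuts more than one child.

\smallskip
\emph{Counting vertices.} For $1\le i\le k$, let $n_i$ be one plus the expected number of vertices treated by (R2) in bands $i,\dots,k$. Put $n_{k+1}=1$. We claim that
\begin{equation}\label{eq:ni}
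n_i\le N_i .
\end{equation}
Suppose a vertex born in band $i$ does not fail. Its children in band $i$ are among the $L_i$ children in \eqref{eq:lags}, and each has lag at most $\sigma-\xi$. A chain of $j$ further generations within band $i$ therefore requires $j$ independent copies of $\Gamma_\Delta$ to have sum at most $\Delta$. So the expected number of band-$i$ vertices descending from a given one, itself included, is at most
\[
\sum_{j\ge0}L_i^j\frac{\Delta^{j\Delta}}{(j\Delta)!}\le\exp\big(\Delta L_i^{1/\Delta}\big)=N_{i+1}^{o(1)}.
\]
Here we used $\Delta\ge2$. The root, and each vertex from a higher band, has on average at most $L_i+\Delta\ell_i$ children in band $i$. Hence
\[
n_i\le n_{i+1}\big(1+(L_i+\Delta\ell_i)N_{i+1}^{o(1)}\big).
\]
By downward induction, $n_i\le N_{i+1}^{2+\eta+o(1)}\le N_i$. This proves \eqref{eq:ni}.

\emph{Failures.} By \eqref{eq:ni} and Lemma~\ref{lem:jump}, some vertex fails with probability at most $\sum_iN_i^{-1}\le ke^{-s^2}$. A block started at $b$ has at most $e^{\eta b}$ members on average. By Lemma~\ref{lem:thin} and a Chernoff bound, it fails with probability at most
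\[
e^{\eta b}\,\PP\big(\Poi(\eta b)>\eta b/(3z_0)\big)\le\exp\big(e\eta b-\eta b/(3z_0)\big)\le e^{-20b}.
\]
Summing over all vertices with \eqref{eq:kappa}, some block fails with probability at most $2e^{-20s}$.

Let $W$ be the sum, over the root and the (R2) vertices that do not fail, of the ages at which their lags vanish. In the case $\xi\ge\sigma$ this age is $\sigma$. Then $\EE W\le3\Delta\ell_0N_1\le N_0$. Without failures, every slot and every vertex of positive lag has its times bounded by $(1+\eta)(u+W)+2s$. This is less than $t$, except with probability $O(1/N_0)$.

If there is no failure and this time bound is less than $t$, let $Z'$ consist of the root and the kept vertices with late time at most $t$, with the slots defined above. Otherwise let $Z'$ be a single vertex with no slots.

\emph{Proof of (a).} If every cut child starts an independent Yule tree, the early times describe exactly a Yule tree born at $u$. Outside the exceptional events, its truncation at $t$ is $Z$.

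Now consider the late times. In (R2), $X'$ has the law of $\Gamma_{L_i}$ and is independent of $(y_j)$, so the first $L_i$ late gaps are independent mean-one exponentials. In the case $\xi\ge\sigma$, and in (R3), the late offspring process is exactly Poisson of rate one. The only discrepancy comes from relaxation. Modify the construction so that a vertex relaxing through band $i$ gives birth at rate $1-1/\ell_i$ in early time, which is rate one in late time. Under the modified law, the late times describe exactly a Yule tree born at $u'$.

One passage through band $i$ lasts at most $\Delta\ell_i$. Its relative entropy, original law against modified law, is at most
\[
\Delta\ell_i\big(-\log(1-1/\ell_i)-1/\ell_i\big)\le\Delta/\ell_i .
\]
Only the root and vertices born in higher bands make this passage. By the chain rule and \eqref{eq:ni}, the total relative entropy is at most
\[
\sum_{i=0}^kN_{i+1}\Delta/\ell_i\le\Delta(k+1)e^{-\eta s^2}.
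\]
Pinsker's inequality and the failure bounds prove (a).

\emph{Proof of (b).} Let $A$ consist of the root, the (R2) vertices and the vertices that start blocks. Each non-root member of $A$ has its parent in $A$. Unless that parent is the root, the member is not one of its first $\Delta$ children. For $\beta=\alpha-\eta\ge0.47$, \eqref{eq:kappa} gives
\[
\EE\sum_{x\in A}e^{-\beta b_x}\le e^{-\beta u}\left(1+\frac{\kappa_0(\beta)}{1-\kappa_\Delta(\beta)}\right),
\]
where $b_x$ is the early time of $x$. An (R2) vertex has at most $\Delta$ slots, and a block started at $b$ has at most $e^{\eta b}$ slots on average. All these slots have times after the corresponding $b_x$. This proves (b).
\end{proof}

\subsection{Interchangeable copies of the early tree}\label{sec:copies}
The candidate roots must share almost all their descendants, yet no vertex can have many possible parents. We therefore let the candidates merge gradually, $B$ at a time, over $m$ tiers. Put
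\[
B=\max(2,\lceil\Delta/2\rceil),\qquad
m=\begin{cases}\lfloor s/150\rfloor,&\Delta<40,\\ \lfloor(1-10\eta)s/\log B\rfloor,&\Delta\ge40,\end{cases}
\qquad K=B^m .
\]
In both cases $K\le e^{(1-10\eta)s}$.

\paragraph{\bf The template.}
Run a Yule tree from time $0$ to time $2s$, and write $b_x$ for birth times. The root is a \emph{head} of \emph{tier} $0$. A vertex of tier $j<m$ has a quota, equal to $\Delta-B$ for a head and $\Delta$ otherwise. Its first children, up to the quota, are heads of tier $j+1$. Once the quota is filled the vertex is \emph{free}, and its further children are non-heads of tier $j$. The \emph{template} $F$ consists of the vertices of tiers less than $m$ and the heads of tier $m$.

\begin{lem}\label{lem:template}
We have $\EE|F|\le Ce^{0.98s}$. For each tier, $\EE\sum_xe^{-b_x}\le1$, where the sum is over the heads of that tier.
\end{lem}

\begin{proof}
The heads of one tier have disjoint subtrees, of conditional mean sizes $e^{2s-b_x}$ at time $2s$. This gives the second claim.

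For the first, use the weights $e^{-\beta b_x}$. By \eqref{eq:kappa}, the expected total weight of the heads grows from one tier to the next by a factor of at most
\[
R=\frac1\beta\left(1+\frac{\kappa_{\Delta-B}(\beta)}{1-\kappa_\Delta(\beta)}\right).
\]
The factor in parentheses also bounds the ratio of the expected weight of a whole tier to that of its heads. Hence $\EE|F|\le Ce^{2\beta s}R^m$. If $\Delta<40$, take $\beta=0.47$. Then $R<305$ and $R^m\le e^{0.04s}$. If $\Delta\ge40$, take $\beta=0.2$. Then $B\ge20$ and $\Delta-B\ge20$, so $R<5.66<20^{0.58}$ and $R^m\le e^{0.58s}$.
\end{proof}

The \emph{record} of the template lists its vertices with their birth times and tiers, and gives the parents of the heads. It omits the parents of the non-heads. The record determines which vertices are free at each time. Given the record, the omitted parents are independent, and each is uniform among the vertices of the same tier that are free at the time of the birth.

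\paragraph{\bf Copies.}
For each $0\le j\le m$ and each word $v\in[B]^{m-j}$, make a \emph{copy} $v$ of the template vertices of tier $j$. In each copy, draw the omitted parents afresh and independently, and join each non-head to its parent. Each copy is then a forest with one component per head.

Suppose a head $y$ of tier $j+1$ has parent $x$. For every $v\in[B]^{m-j}$, add a \emph{link} from $x$ in copy $v$ to $y$ in copy $v^-$, where $v^-$ is $v$ without its last letter. This link \emph{belongs to} copy $v$. Each head outside tier $0$ thus receives $B$ links.

A word $w\in[B]^m$ \emph{uses} the copies indexed by its prefixes. These copies and their links have the law of the template. Their root $o_w$ is the head of copy $w$, so the $K$ roots are distinct. Tier $m$ has a single copy, used by every $w$. From now on ``copy'' means a copy of a tier less than $m$. There are fewer than $2K$ of them.

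\paragraph{\bf Idle clocks.}
A copy that is not used must look like a family of ordinary subtrees, independent of the rest of the graph. We arrange this by giving it new birth times. Consider a copy $v$ of tier $j$. At each non-head birth in tier $j$, let a process $\Theta_v$ jump by an independent exponential variable of mean $1/f$, where $f$ is the number of free tier-$j$ vertices just before the birth.

Every vertex of the copy has an \emph{idle clock}. For a head $x$ the clock starts at $b_x+s$. For a non-head it starts at the parent's reading just after the jump at its birth. A clock stands still until its vertex is free, and afterwards makes the same jumps as $\Theta_v$. Let $u'_x$ be its reading at time $2s$. Call the copy \emph{good} if $s\le u'_x\le(3+\eta)s$ for all its vertices.

\begin{lem}\label{lem:clock}
\leavevmode
\begin{enumerate}
\item[(a)] Given the record, take the forest of a copy, with the idle birth times, and continue each vertex $x$ by an independent Yule tree from time $u'_x$. The components are independent Yule trees born at the times $b_x+s$, where $x$ ranges over the heads.
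\item[(b)] For each copy, $\EE\sum_xe^{-u'_x}\le e^{-s}$.
\item[(c)] Each copy is good with probability at least $1-e^{-cs}$. With probability $1-o(1)$, all $u'_x$ in all copies are less than $t$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Start with independent Yule trees born at the times $b_x+s$, and explore them as the record dictates. At each non-head birth, advance the clocks of the $f$ free vertices together until one of them has a child. By memorylessness, the advance is exponential of mean $1/f$ and the parent is uniform, independently of each other and of the past. At the end, the unexplored parts are independent Yule trees. This is exactly our construction.

(b) One step of the exploration multiplies the sum of $e^{-\text{clock}}$ over the free vertices and the new child, in expectation, by $\frac f{f+1}(1+\frac1f)=1$. Now use the second claim of Lemma~\ref{lem:template}.

(c) If $x$ lies in the component of the head $y$, then
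\[
s\le u'_x\le b_y+s+\Theta_v(2s)-\Theta_v(b_y).
\]
The process $\Theta_v$ jumps at rate $f$. For $0<\lambda<1$ and $f\ge1$ we have $f((1-\lambda/f)^{-1}-1)\le\lambda/(1-\lambda)$. So $\exp(\lambda\Theta_v(u)-\lambda u/(1-\lambda))$ is a supermartingale. Taking $\lambda=\eta/8$ gives, for each integer $u\in[0,2s]$,
\[
\PP\big(\Theta_v(2s)-\Theta_v(u)>2s-u+\eta s-1\big)\le e^{-c's}.
\]
A union bound and monotonicity of $\Theta_v$ prove the first claim. The second follows from $\EE\Theta_v(2s)\le2s$, Markov's inequality, and $sK/t\to0$.
\end{proof}

\paragraph{\bf Active and idle trees.}
At each vertex $x$ of each good copy, apply Proposition~\ref{prop:prune} independently, with $\{u,u'\}=\{2s,u'_x\}$, and identify the root of $Z'$ with $x$. Of the two trees $Z$ and $Z'$, the one associated with time $2s$ is the \emph{active tree} of $x$. The other is its \emph{idle tree}. The branches are called \emph{active} if $Z$ is the active tree, and \emph{idle} otherwise. In a copy that is not good, give $x$ only an idle tree of law $\nu_{u'_x\wedge t}$.

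The \emph{core} of a head $x$ in a copy is its component together with the idle trees of all vertices of that component. It is rooted at $x$ and is assigned the time $b_x+s$. Cores, active branches and idle branches are called \emph{items}. Each item $a$ has a time $u_a\in[s,t]$. Let $\cI$ be the set of all items, and $\cI_w$ the set of items of the copies used by $w$.

\begin{lem}[Items are sparse]\label{lem:sparse}
As $s\to\infty$,
\[
\EE\sum_{a\in\cI}e^{-(1-2\eta)u_a}\to0,\qquad\EE\sum_{a\in\cI_w}e^{-(1/2-\eta)u_a}\to0 .
\]
\end{lem}

\begin{proof}
For a copy $v$, let $\mathcal L_v$ be the list of the times $b_x+s$ for its heads and $\min(2s,u'_x)$ for all its vertices. All entries lie in $[s,3s]$. Lemmas~\ref{lem:template} and \ref{lem:clock}(b) give $\EE\sum_{u\in\mathcal L_v}e^{-u}\le3e^{-s}$. By Proposition~\ref{prop:prune}(b), the items of the copy satisfy
\[
\EE\sum_ae^{-\alpha u_a}\le C\,\EE\sum_{u\in\mathcal L_v}e^{-(\alpha-\eta)u}.
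\]
For $\alpha=1-2\eta$ this is at most $Ce^{-(1-9\eta)s}$. Summing over the copies gives $O(e^{-\eta s})$.

For $\alpha=1/2-\eta$, put $\beta=1/2-2\eta$. The $m$ lists used by $w$ have at most $2|F|$ entries in total. By H\"older's inequality, the second expectation in the lemma is at most
\[
C(3me^{-s})^\beta(2\EE|F|)^{1-\beta}\le Cs\,e^{-(0.01-4\eta)s}\to0 .\qedhere
\]
\end{proof}

\subsection{The graph and its spanning trees}\label{sec:graph}
Items that are not in their usual place will hang from descendants of tier $m$, hidden among ordinary subtrees.

\paragraph{\bf Hosts.}
Give each head of tier $m$ independent Yule descendants, from its birth until time $t$. The strict descendants alive at time $s-1$ are \emph{hosts}. After that, a child born to a host at time $u$ is removed, together with its subtree, with probability $u^{-2}$, independently. Otherwise it becomes a host. We call what remains the \emph{common forest}, and write $\cH(u)$ for the hosts born by time $u$.

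Given the common forest, the removed subtrees, recorded as pairs (host, shape), form a Poisson process with intensity
\[
\Lambda=\int_{s-1}^tu^{-2}\sum_{h\in\cH(u)}\delta_h\otimes\nu_u\,du .
\]
Let $\pi_u$ be the product of the uniform law on $\cH(u-1)$ and $\nu_u$.

\begin{lem}\label{lem:hosts}
With probability $1-o(1)$, for all $u\in[s,t]$,
\begin{equation}\label{eq:hosts}
|\cH(u-1)|\ge e^{(1-\eta)u},\qquad\Lambda\ge e^{(1-\eta)u}\pi_u .
\end{equation}
\end{lem}

\begin{proof}
The template and the descendants of tier $m$ together form a Yule tree up to time $s-1$. Its size then is at least $e^s/\sqrt s$ with probability $1-o(1)$, and all but at most $|F|$ of its vertices are hosts. By Lemma~\ref{lem:template}, $|\cH(s-1)|\ge e^s/(2\sqrt s)$ with probability $1-o(1)$.

The process $|\cH(u)|\exp(-\int_{s-1}^u(1-v^{-2})\,dv)$ is a martingale whose variance is at most its initial value. By Doob's inequality, with probability $1-o(1)$ we have $|\cH(u)|\ge e^u/s$ for all $u\in[s-1,t]$. Restricting the integral defining $\Lambda$ to $[u-1,u]$ and using \eqref{eq:compare} gives $\Lambda\ge e^{-1}u^{-2}|\cH(u-1)|\,\pi_u$. Both claims follow.
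\end{proof}

We abandon the construction if \eqref{eq:hosts} fails. Let $\mathcal E$ be the event that \eqref{eq:hosts} holds and $\sum_{a\in\cI}e^{-(1-2\eta)u_a}\le1$. It has probability $1-o(1)$. On $\mathcal E$, for large $s$,
\begin{equation}\label{eq:room}
\sum_{a\in\cI}u_a\pi_{u_a}\le\Lambda/3,\qquad\#\{a\in\cI:u_a\le u\}\le\tfrac12|\cH(u-1)|\quad(s\le u\le t).
\end{equation}

\paragraph{\bf The graph.}
Each core and each active branch $a$ chooses a host independently and uniformly from $\cH(u_a-1)$. The idle branches choose in increasing order of time. Each chooses uniformly among the hosts in $\cH(u_a-1)$ not taken by an earlier idle branch. Join the root of every item to its host by a \emph{host edge}. The edge from the root of a branch $a$ to $p_a$ is its \emph{slot edge}.

Next we draw further pairs (host, shape), conditionally independently. For each pair we hang a new tree of that shape from that host.
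\begin{itemize}
\item Each core and each active branch $a$ gets $(P_a-1)_+$ \emph{companions} of law $\pi_{u_a}$, where $P_a\sim\Poi(u_a)$.
\item We add three Poisson processes $\Xi_1,\Xi_2,\Xi_3$, with respective intensities
\[
\frac\Lambda3-\sum_{\text{cores}}u_a\pi_{u_a},\qquad\frac\Lambda3-\sum_{\text{active branches}}u_a\pi_{u_a},\qquad\frac\Lambda3 .
\]
\end{itemize}
By \eqref{eq:room} this makes sense on $\mathcal E$. Off $\mathcal E$, take positive parts of the intensities, and choose a host arbitrarily if none is available. Let $G'$ be the graph formed by all the vertices and edges introduced since the definition of the copies.

Suppose all copies used by $w$ are good. By Lemma~\ref{lem:clock}(c), this has probability $1-o(1)$. Define $T^w\subseteq G'$ by keeping every edge that is not a link, slot edge or host edge, together with the following edges from each copy.
\[
\begin{array}{l|ll}
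&\text{copy used by }w&\text{copy not used by }w\\\hline
\text{links and cores}&\text{links belonging to it}&\text{host edges of its cores}\\
\text{active branches}&\text{slot edges}&\text{host edges}\\
\text{idle branches}&\text{host edges}&\text{slot edges}
\end{array}
\]
The used copies, with their links and active trees, and the common forest form a tree rooted at $o_w$. We call it the \emph{trunk}. Everything else hangs from hosts as disjoint trees. Thus $T^w$ is a spanning tree of $G'$.

\begin{lem}[Few unused edges]\label{lem:degree}
With probability $1-o(1)$, the edges of $G'$ outside $T^w$ form a graph of maximum degree at most $\Delta$.
\end{lem}

\begin{proof}
We count the unused edges at each kind of vertex.
\begin{itemize}
\item A head in a copy has at most $B$ incoming links and one host edge, of which at most $B$ are unused. It also has at most $\Delta-B$ outgoing links.
\item A non-head in a copy has at most $\Delta$ outgoing links. No vertex of a copy has slots, since it is the root of its tree $Z'$.
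\item A head of tier $m$ has $B-1$ unused links and is not a host.
\item A non-root vertex of a tree $Z'$ has at most $\Delta$ slot edges. The root of a branch has one unused edge.
\item On $\mathcal E$, a host is chosen by at most one idle branch. Its other unused edges go to cores and active branches in $\cI_w$.
\end{itemize}
No other vertex has unused edges. By \eqref{eq:hosts}, the conditional probability that two of the cores and active branches in $\cI_w$ share a host is at most $(\sum_{a\in\cI_w}e^{-(1-\eta)u_a/2})^2$. This tends to zero in probability by Lemma~\ref{lem:sparse}. So with probability $1-o(1)$ every host has at most $2\le\Delta$ unused edges.
\end{proof}

\begin{lem}[Each history is typical]\label{lem:law}
The shape of $T^w$ is within $o(1)$ of $\nu_0$.
\end{lem}

\begin{proof}
Let $\Xi^w$ be the point process of pairs (host, shape) that hang from the trunk in $T^w$. Let $\cG_0$ be generated by the record, the common forest, and all variables of the used copies except the shapes of their idle branches and the choices of hosts. The trunk and $\Lambda$ are $\cG_0$-measurable.

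Suppose the active trees had exactly the law $\nu_{2s}$, and $\Xi^w$ were conditionally Poisson with intensity $\Lambda$. Then $T^w$ would have law $\nu_0$. By Proposition~\ref{prop:prune}(a), correcting the active trees costs at most $e^{-10s}\EE|F|=o(1)$. It remains to show that the conditional law of $\Xi^w$ given $\cG_0$ is within $o(1)$, in expectation, of that Poisson law.

We use one elementary fact. If a Poisson process has intensity at least $\lambda\pi$, where $\pi$ is a probability law, then adding an independent point of law $\pi$ changes its law by at most $\frac12\lambda^{-1/2}$. Indeed, after splitting off a Poisson process of intensity $\lambda\pi$, the change is at most the distance between $P$ and $P+1$ for $P\sim\Poi(\lambda)$. This distance is $\frac12\EE|P/\lambda-1|\le\frac12\lambda^{-1/2}$.

\emph{Step 1: the used items.} Form $\widetilde\Xi$ from $\Xi^w$ as follows. Delete the idle branches in $\cI_w$. For each core or active branch $a\in\cI_w$, delete its companions and add an independent Poisson process of intensity $u_a\pi_{u_a}$.

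Condition on $\cG_0$, the times of all items, the numbers of deleted and added points, and all unchanged points outside $\Xi_3$. Reveal the deleted points one at a time, taking the idle branches in increasing order of time. On $\mathcal E$, a point associated with $a$ has conditional law at most $2\pi_{u_a}$, by \eqref{eq:room}. The same holds for the added points. All these points are independent of $\Xi_3$, whose intensity is at least $\frac13e^{(1-\eta)u_a}\pi_{u_a}$.

By the fact above, each point can be dropped at a cost of at most $2e^{-(1-\eta)u_a/2}$. Averaging over the numbers of points, the distance between $\Xi^w$ and $\widetilde\Xi$, jointly with $\cG_0$, is at most
\[
o(1)+2\,\EE\sum_{a\in\cI_w}(2u_a+1)e^{-(1-\eta)u_a/2}.
\]
This is $o(1)$ by Lemma~\ref{lem:sparse}.

Write $\widetilde\Xi=\widetilde\Xi_1+\widetilde\Xi_2+\Xi_3$. Here $\widetilde\Xi_1$ consists of $\Xi_1$, the unused cores with their companions, and the processes added for used cores. The process $\widetilde\Xi_2$ is defined in the same way for active branches.

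\emph{Step 2: active branches.} Condition on $\cG_0$, on $\widetilde\Xi_1$ and on the times of all items. This determines $\mathcal E$. Active branches are not part of any core, so the unused ones, with their hosts, are still independent with laws $\pi_{u_a}$. Together with its companions, such a branch is within $\PP(P_a=0)=e^{-u_a}$ of a Poisson process of intensity $u_a\pi_{u_a}$. On $\mathcal E$, therefore, $\widetilde\Xi_2$ is within $\sum_ae^{-u_a}$ of a Poisson process of intensity $\Lambda/3$. The expected error is $o(1)$ by Lemma~\ref{lem:sparse}.

\emph{Step 3: cores.} Now condition only on $\cG_0$. The unused copies depend on $\cG_0$ only through the record. By Lemma~\ref{lem:clock}(a),(c) and Proposition~\ref{prop:prune}(a), their cores are independent with laws $\nu_{u_a}$, up to an expected error of $2Ke^{-10s}\EE|F|+o(1)=o(1)$. The event that \eqref{eq:hosts} holds and $\sum_{\text{cores}}u_a\pi_{u_a}\le\Lambda/3$ is $\cG_0$-measurable and contains $\mathcal E$. On it, the argument of Step 2 shows that $\widetilde\Xi_1$ is Poisson with intensity $\Lambda/3$, up to an expected error of $o(1)$.

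Finally, given $\cG_0$, the process $\Xi_3$ is Poisson with intensity $\Lambda/3$ and is independent of the other two. Hence the sum of the three is Poisson with intensity $\Lambda$, up to an expected error of $o(1)$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:many} and \ref{thm:main}}\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Given $n$, let $s$ be the largest integer with $se^t\le n$, where $t$ is defined by \eqref{eq:t}. Then
\[
s=(1+o(1))\frac{\Delta\log\log\log n}{(1+6\eta)\log2}.
\]
We have $\log K\ge(1-10\eta)s-\log B$ if $\Delta\ge40$, and $\log K\ge(s/150-1)\log2$ otherwise. So $K\ge(\log\log n)^\gamma$ for small $\eta$ and large $n$.

By Lemma~\ref{lem:law} and Markov's inequality, $G'$ has at most $n$ vertices with probability $1-o(1)$. Add vertices until there are $n$, attaching each to a uniformly chosen existing vertex. Add the same edges to every $T^w$. Call the resulting graph $G$, with marked vertices $o_w$. If the construction was abandoned or $G'$ was too large, choose $G$ and the marks arbitrarily.

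Given its size $k$, a tree of law $\nu_0$ has the shape of $T_k$. Hence the shape of the extended $T^w$ is within $o(1)$ of that of $T_n$. Couple the two so that they are isomorphic as rooted trees with probability $1-o(1)$. When they are, and the conclusion of Lemma~\ref{lem:degree} holds, let $H_n$ be the image of the edges of $G$ outside $T^w$ under such an isomorphism. Otherwise let $H_n$ be empty. This is a $\Delta$-adversary, and $(G_n,1)$ is isomorphic to $(G,o_w)$ with probability $1-o(1)$. The construction is symmetric in $w$, so the error is uniform.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\gamma<\gamma_\Delta$, and let $\mathcal A$ be a rule with budget $K^*(n,\Delta,\eps)$ that succeeds against every $\Delta$-adversary. By Theorem~\ref{thm:many}, $\PP\{o_i\in\mathcal A(G)\}\ge1-\eps-o(1)$, uniformly in $i$. The vertices $o_i$ are distinct, so
\[
K^*(n,\Delta,\eps)\ge\EE|\mathcal A(G)|\ge(1-\eps-o(1))(\log\log n)^\gamma .
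\]
Letting $\gamma\uparrow\gamma_\Delta$ proves (a) and the lower bound in (b). The upper bound in (b) is Theorem~\ref{thm:upper}.
\end{proof}

\end{document}
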